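# Sharp Complexity of Mean Field Neural Networks in the Student-Teacher Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The runtime guarantee of *particle dual averaging* (PDA) is exponential in the inverse entropic regularization $1/\lambda_2$. Nitanda, Wu and Suzuki suggested that a student-teacher assumption might remove this dependence. We determine how much of it can be removed when the teacher is within KL divergence $R$ of the Gaussian prior. At high accuracy, the query complexity has a sharp threshold at weight decay $\lambda_1=\frac12\sqrt{R\lambda_2}$. Above it, polynomially many queries suffice. Below it, every algorithm needs $\exp(\Omega(\sqrt{R/\lambda_2}))$ queries, and far below it the optimal number is $\exp((2+o(1))\sqrt{R/\lambda_2})$. We also find how the threshold and the exponent depend on the accuracy. The upper bounds are attained by PDA with a delayed averaging schedule, whereas the original PDA and noisy gradient descent can still need $\exp(\Omega(1/\lambda_2))$ steps. Under Gap-ETH, the stretched exponential is also necessary for explicitly given two-layer networks.

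## 1 Introduction

In the mean field regime, training a wide two-layer network is a convex problem over distributions of neurons. Nitanda, Wu and Suzuki (2021) used this convexity to design PDA, whose outer loop linearizes the loss and whose inner loop samples a Gibbs distribution. For fixed regularization, PDA reaches accuracy $\epsilon$ in $\tilde O(\epsilon^{-3})$ steps.

On one hand, the hidden constant is $\exp(\Theta(1/\lambda_2))$. The authors expected this to be unavoidable for Langevin-based methods without further structure, and named the student-teacher setting as a possible exception (their Section 4.1). Their conclusion leaves convergence under vanishing regularization open.

On the other hand, their generalization theory needs exactly this regime. Its regression bound (their Appendix D.3) assumes a teacher with bounded KL divergence from the prior, and takes $\lambda_1,\lambda_2$ of order $n^{-1/2}$ for $n$ examples. This leads to the question:

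> *What does it cost to optimize a mean field network under the teacher assumption that makes it generalize?*

We answer it with a lower bound for all algorithms and a version of PDA that matches it.

### 1.1 Contributions

Let $\tau=\lambda_2/(2\lambda_1)$ be the variance of the prior, and define

$$K=\frac{R}{\sqrt{\epsilon/2}+\sqrt{\epsilon/2+\lambda_2R}},\qquad\text{so that}\qquad \frac RK-\lambda_2K=\sqrt{2\epsilon}.\tag{1}$$

Fix $R,\delta>0$ and let $K\to\infty$ with $\log(1/\epsilon)=o(K)$. Corollary 1 and Theorem 2 give the following.

| Regime | Optimal number of queries |
|---|---|
| $\tau K\le1-\delta$ | polynomial in the dimension and $1/\epsilon$ |
| $\tau K\ge1+\delta$ | $e^{\Theta(K)}$ |
| $\tau K\to\infty$ | $e^{(2+o(1))K}$ |

For example, take the parameters of the generalization bound above: $R=1/2$, $\lambda_2=n^{-1/2}$ and constant $\tau$. Reaching accuracy $1/n$ then costs $\exp((\sqrt2+o(1))n^{1/4})$ queries. The original guarantee is $\exp(\Theta(n^{1/2}))$.

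We prove two further lower bounds. Under Gap-ETH, the order $\lambda_2^{-1/2}$ of the exponent is optimal for two-layer cosine networks with known data (Theorem 3). Also, the original PDA and noisy gradient descent can remain fully exponential despite the teacher (Theorem 4).

### 1.2 Related Literature

**Mean field optimization.** PDA was followed by dual coordinate ascent (Oko et al., 2022), analyses of mean field Langevin dynamics (Nitanda et al., 2022; Chizat, 2022), finite-sum entropic fictitious play (Nitanda et al., 2023) and virtual particle methods (Tankala et al., 2025). Their total costs involve an isoperimetric constant whose general bound is $\exp(O(1/\lambda_2))$. Local rates are studied by Wang and Chizat (2026).

The closest upper bounds are those of Suzuki et al. (2023), for the logistic loss, and Wang et al. (2024), for a bilevel objective. Both control the log-Sobolev constant through the current loss and then anneal. The idea that a small loss improves this constant is theirs. We add the exact threshold, the exact exponent and the lower bounds. Our outer loop analysis combines dual averaging (Xiao, 2009) with the relative entropy argument of Kivinen and Warmuth (1997).

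**Lower bounds for sampling.** Hiding a well in a random direction is classical (Nemirovski and Yudin, 1983). Ge et al. (2018) and He and Zhang (2025) use it for non-log-concave sampling. There the potential is chosen freely, whereas our potential is set by the residual, which the teacher constrains.

Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023) relate KL divergence to the cost of importance and rejection sampling. At $\lambda_2=0$, our exponent has the form found in the latter work, namely KL divergence divided by total variation error. Those results do not concern adaptive derivative queries.

### 1.3 Notations

For functions of the input, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathcal D)$, where $\mathcal D$ is the population or empirical input distribution. The Euclidean norm is $\|\cdot\|_2$. The prior is $p_0=\mathcal N(0,\tau I_p)$, and we abbreviate $\lambda=\lambda_2$.

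## 2 Problem Setting

### 2.1 Regularized Risk Minimization with a Teacher

A neuron is a function $h(\theta,x)$ with $\theta\in\mathbb R^p$. A distribution $q$ defines the predictor $h_q(x)=\mathbb E_q[h(\theta,x)]$, and $h_\Theta$ denotes the average over a finite collection $\Theta$.

The regularizer $\lambda_1\mathbb E_q\|\theta\|_2^2+\lambda_2\mathbb E_q\log q$ equals $\lambda\,\mathrm{KL}(q\|p_0)$ up to a constant. For the squared loss, the objective is therefore

$$\mathcal L_\lambda(q)=\tfrac12\|h_q-y\|^2+\lambda\,\mathrm{KL}(q\|p_0),\qquad \mathcal L_\lambda^*=\inf_q\mathcal L_\lambda(q).$$

We treat $\lambda\ge0$ and $\tau>0$ as the parameters, so $\lambda=0$ gives the unregularized risk.

**Assumption 1.**

- **(A1)** $h$ is smooth in $\theta$, $|h|\le1$ and $\|\nabla_\theta^2h\|_{\rm op}\le1$.
- **(A2)** $y=h_{q^\circ}$ on the support of $\mathcal D$, for an unknown $q^\circ$ with $\mathrm{KL}(q^\circ\|p_0)\le R$.

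**Remark.** (A1) combines assumptions (A2) and (A4) of Nitanda et al. (2021). With $R=1/2$, our (A2) is the hypothesis of their regression bound.

### 2.2 Query Complexity

An algorithm is randomized, knows $p,\lambda,\tau,R,\epsilon$, and may draw labeled examples. A *query* at $(\theta,x)$ returns $h$ and all its $\theta$-derivatives there. Our upper bounds use only values and gradients.

The algorithm returns one neuron $\hat\theta$. It is *$\epsilon$-accurate* if the law $\bar q$ of $\hat\theta$ satisfies $\mathcal L_\lambda(\bar q)\le\mathcal L_\lambda^*+\epsilon$. By convexity, an expected guarantee for the law of a particle, as in the analysis of PDA, implies this one. Conversely, $m$ independent runs give a network whose expected risk exceeds that of $h_{\bar q}$ by at most $1/(2m)$.

### 2.3 The Langevin Algorithm

For a target $q\propto e^{-f}$, the Langevin algorithm iterates $\theta\leftarrow\theta-\gamma\nabla f(\theta)+\sqrt{2\gamma}\,\zeta$ with standard Gaussian $\zeta$. Suppose that $\nabla f$ is $L$-Lipschitz and that $q$ satisfies the log-Sobolev inequality (LSI) with constant $\alpha$. For $\gamma\le\alpha/(4L^2)$, Vempala and Wibisono (2019) show that the law $q^{(k)}$ after $k$ steps satisfies

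$$\mathrm{KL}(q^{(k)}\|q)\le e^{-\alpha\gamma k}\,\mathrm{KL}(q^{(0)}\|q)+8\gamma pL^2/\alpha.\tag{2}$$

## 3 Proposed Method

The first Gibbs potential of PDA is the initial residual divided by $3\lambda$, so it can have barriers of height $\Omega(1/\lambda)$. We avoid this by starting the averaging counter late, as if many zero residuals had already been observed. We also allow a working temperature $\mu\ge\lambda$, with the prior unchanged.

**Algorithm 1 (Delayed PDA).** The inputs are $\mu,\eta,\xi>0$ and integers $T,M$. Set $V_1=0$ and

$$t_0=\frac2{\mu\eta},\quad w_t=t_0+t,\quad W_t=\frac{w_t(w_t+1)}2,\quad \bar K=(1+3\eta)\sqrt{\frac R\mu},\quad \delta_{\rm in}=\frac{\xi^2}{8(1+\mu)}.$$

For $t=1,\dots,T$:

1. Let $q_t\propto e^{-V_t}p_0$ and $B_t=(\mu W_{t-1})^{-1}\sum_{s<t}w_s|r_s|$.
2. Draw $M$ independent particles $\Theta_t$ from a law $\tilde q_t$. If $B_t\le\bar K$, use an inner loop that ensures $\mathrm{KL}(\tilde q_t\|q_t)\le\delta_{\rm in}$. Otherwise take $\tilde q_t=p_0$.
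3. Draw $x_t\sim\mathcal D$ and set
$$r_t=h_{\Theta_t}(x_t)-y(x_t),\qquad V_{t+1}=\frac1{\mu W_t}\sum_{s\le t}w_sr_s\,h(\cdot,x_s).$$

Finally, choose $t\le T$ with probability proportional to $w_t$ and return the first particle of $\Theta_t$.

By (A1), $B_t$ bounds both $\|V_t\|_\infty$ and $\|\nabla^2V_t\|_{\rm op}$.

## 4 Convergence Analysis

### 4.1 Outer Loop Complexity

**Theorem 1 (Convergence of delayed PDA).** *Suppose Assumption 1 holds, $\eta\le1/8$, $\xi\le\min\{1,\eta\mu R\}$ and $M\ge8\xi^{-2}\log(2T/\xi)$. Then*

$$\mathcal L_\mu(\bar q)-\mathcal L_\mu^*\le\frac{3R}{\eta T}+12\xi.$$

*With probability at least $1-\xi$, every $t\le T$ satisfies $B_t\le\bar K$ and $\mathrm{KL}(q^\circ\|q_t)\le2R$.*

The outer rate thus depends on neither the temperature nor the dimension. The bound of Nitanda et al. (2021), which assumes no teacher, contains the term $\lambda e^{8/\lambda}p^2\log^2(T+2)/T$.

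### 4.2 Inner Loop Complexity

**Proposition 1.** *Suppose $B_t\le\bar K$, and put*

$$\Lambda=\log(2+\bar K/\delta_{\rm in}),\qquad \Gamma=\frac{1+\tau\bar K}{\max\{e^{-2\bar K},\,1-\tau\bar K\}}.$$

*One particle in Step 2 can be drawn with $O(e^{2\bar K}\Lambda)$ rejection sampling trials, or with $O(p\Gamma^2\Lambda/\delta_{\rm in})$ Langevin steps. Each trial or step uses at most $T$ queries.*

### 4.3 Total Complexity

**Corollary 1 (Total complexity).** *Suppose Assumption 1 holds, $\epsilon\le1$ and $K\ge1$. With suitable inputs, Algorithm 1 is $\epsilon$-accurate within the following numbers of queries.*

1. *If $\tau K\le1-\delta$ for some $\delta>0$, the Langevin inner loop needs $p\cdot\mathrm{poly}(1+R,1/\epsilon,1/\delta)$.*
2. *For every $\tau$, rejection sampling needs $e^{2K}\mathrm{poly}(1+R,1/\epsilon)$, and the Langevin inner loop needs $p(1+\tau)^2e^{4K}\mathrm{poly}(1+R,1/\epsilon)$.*

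## 5 Lower Bounds

### 5.1 Arbitrary Algorithms

For $\kappa>1$, define

$$\Phi(\kappa)=\frac2\kappa\left(\sqrt{\kappa+1}-\sqrt2\right)^2.$$

This function is positive and tends to $2$ as $\kappa\to\infty$. Our main result therefore shows that neither the threshold $\tau K=1$ nor the exponent $2K$ in Corollary 1 can be improved.

**Theorem 2 (Query lower bound).** *For every $\kappa>1$ and $\delta>0$ there is a constant $C$ with the following property. Let $\tau K\ge\kappa$, $K\ge C\max\{1,R\}$ and $p=\lceil CK\rceil$. If an algorithm makes at most $Q$ queries and is $\epsilon$-accurate on all instances satisfying Assumption 1, then*

$$Q+1\ge R\,e^{(\Phi(\kappa)-\delta)K}.$$

*This holds even when the data consist of one known example.*

**Remark.** By (1), the condition $\tau K<1$ is equivalent to

$$\epsilon>\tfrac12\left(\tau R-\lambda/\tau\right)_+^2.$$

At $\lambda=0$ this threshold is $\frac12(\tau R)^2$, which has a simple meaning. The inequality of Talagrand (1996) gives $W_2^2(q^\circ,p_0)\le2\tau R$. Expanding $h$ to first order along an optimal coupling, the teacher is uniformly within $\tau R$ of a model linearized at the prior. In the range of Theorem 2, the best risk that a mean field network can be guaranteed to reach in polynomial time is thus exactly this bound on the linearization error.

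### 5.2 Two-layer Networks

Theorem 2 hides the neuron behind an oracle. Next we give the algorithm the whole instance.

The randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some constant gap, no $2^{o(n)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates that fraction of the clauses. The linear-size gap-preserving reduction to coloring (Bogdanov et al., 2002) gives the consequence we use.

**(H)** *There are constants $D$ and $\nu\in(0,1)$ for which the following problem has no randomized $2^{o(n)}$-time algorithm. Given an $n$-vertex graph with degrees between $1$ and $D$, decide whether it is 3-colorable or every 3-coloring leaves at least a $\nu$-fraction of its edges monochromatic.*

**Theorem 3 (Time lower bound).** *Assume (H), and fix rational $R,\tau>0$. Let $h(\theta,x)=\cos(\theta^\top x)$ with $\|x\|_2\le1$, and consider finite datasets satisfying (A2), with labels available to any requested precision. No algorithm is $\lambda R$-accurate on all of them in time $\mathrm{poly}(\text{size of the dataset})\cdot\exp(o(\lambda^{-1/2}))$.*

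### 5.3 The Original PDA and Noisy Gradient Descent

**Theorem 4 (Necessity of changing the schedule).** *For every $R>0$ there are $c>0$ and an instance satisfying Assumption 1, with $p=\tau=1$, one example and $h(\theta,x)=\sigma(\theta x)$, for which the following holds whenever $0<\lambda\le c$.*

*Run noisy gradient descent, or the original PDA with warm start or resampling, initialized from $p_0$. Allow any number of particles and any deterministic schedule of inner loops with Langevin step sizes at most $\lambda$. If the total number of steps is at most $e^{c/\lambda}$, then the law of a returned particle satisfies $\mathcal L_\lambda(\bar q)-\mathcal L_\lambda^*\ge c$.*

**Remark.** The step sizes prescribed by Nitanda et al. (2021) satisfy this restriction. On the same instance, delayed PDA has $V_t=v_t\sigma$ for scalars $v_t$. Since $\inf\sigma<y<\sup\sigma$, the bound $\mathrm{KL}(q^\circ\|q_t)\le2R$ forces $|v_t|=O(1)$. Its inner loops therefore have LSI constants bounded below independently of $\lambda$.

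## CONCLUSION

A teacher of bounded KL divergence lowers the exponent in the cost of mean field optimization from order $1/\lambda_2$ to $2\sqrt{R/\lambda_2}$. Under weak weight decay and at high accuracy, no algorithm does better. Polynomial complexity begins exactly at $\tau K=1$.

Several questions remain. For fixed $\tau K=\kappa>1$, we only place the constant in the exponent between $\Phi(\kappa)$ and $2$. The sharp constants concern the full class (A1); for cosine networks we determine only the order of the exponent, and conditionally. We have not treated label noise or learners that return predictors outside the model.

## References

- Bakry, Gentil and Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Ball (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- Block and Polyanskiy (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.
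- Bogdanov, Obata and Trevisan (2002). A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*.
- Chatterjee and Diaconis (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*
- Chizat (2022). Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*.
- Dinur (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*.
- Ge, Lee and Risteski (2018). Simulated tempering Langevin Monte Carlo II. Preprint.
- Goldreich, Micali and Wigderson (1991). Proofs that yield nothing but their validity. *J. ACM*.
- He and Zhang (2025). On the query complexity of sampling from non-log-concave distributions. *COLT*.
- Kivinen and Warmuth (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inf. Comput.*
- Manurangsi and Raghavendra (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.
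- Nemirovski and Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nitanda, Wu and Suzuki (2021). Particle dual averaging. *NeurIPS*. arXiv:2012.15477.
- Nitanda, Wu and Suzuki (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS*.
- Nitanda, Oko, Wu, Takenouchi and Suzuki (2023). Primal and dual analysis of entropic fictitious play for finite-sum problems. arXiv:2303.02957.
- Oko, Suzuki, Nitanda and Wu (2022). Particle stochastic dual coordinate ascent. *ICLR*.
- Suzuki, Wu, Oko and Nitanda (2023). Feature learning via mean-field Langevin dynamics: classifying sparse parities and beyond. *NeurIPS*.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. *GAFA*.
- Tankala, Nagaraj and Raj (2025). Beyond propagation of chaos. arXiv:2503.13115.
- Vempala and Wibisono (2019). Rapid convergence of the unadjusted Langevin algorithm. *NeurIPS*.
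- Wang and Chizat (2026). Local convergence of mean-field Langevin dynamics. arXiv:2602.11999.
- Wang, Mousavi-Hosseini and Chizat (2024). Mean-field Langevin dynamics for signed measures via a bilevel approach. arXiv:2406.17054.
- Xiao (2009). Dual averaging method for regularized stochastic learning and online optimization. *NeurIPS*.

# MISSING PROOFS

## A Preliminaries

For $\mu>0$, the objective $\mathcal L_\mu$ has a unique minimizer $q_\mu$. It satisfies

$$q_\mu(\theta)\propto p_0(\theta)\exp\big(-\langle r_\mu,h(\theta,\cdot)\rangle/\mu\big),\qquad r_\mu=h_{q_\mu}-y$$

(Nitanda et al., 2022; Chizat, 2022).

**Lemma A (Change of temperature).** *We have $\|r_\mu\|^2+\mu\,\mathrm{KL}(q_\mu\|p_0)\le\mu R$. Moreover, for $0\le\lambda\le\mu$ and every $q$,*

$$\sqrt{\mathcal L_\lambda(q)-\mathcal L_\lambda^*}\le\sqrt{\mathcal L_\mu(q)-\mathcal L_\mu^*}+(1-\lambda/\mu)\sqrt{\mu R/2}.$$

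*Proof.* The Gibbs form gives

$$\mu\,\mathrm{KL}(q\|p_0)=\mu\,\mathrm{KL}(q\|q_\mu)+\mu\,\mathrm{KL}(q_\mu\|p_0)-\langle r_\mu,h_q-h_{q_\mu}\rangle.$$

Taking $q=q^\circ$ proves the first claim. Completing the square gives

$$\mathcal L_\lambda(q)=C_\lambda+\lambda\,\mathrm{KL}(q\|q_\mu)+\tfrac12\|h_q-h_{q_\mu}+(1-\lambda/\mu)r_\mu\|^2,$$

where $C_\lambda$ does not depend on $q$. Hence $\mathcal L_\lambda^*\ge C_\lambda$, with equality at $\lambda=\mu$. The second claim follows from the triangle inequality and $\|r_\mu\|^2\le\mu R$. ∎

For Algorithm 1, write

$$\eta_t=\frac{w_t}{\mu W_t},\qquad P_t=\sum_{s\le t}w_sr_s^2,\qquad S_t=\frac{P_{t-1}}{W_{t-1}}.$$

Then $W_t-W_{t-1}=w_t$, $\eta_t\le\eta$ and $w_t\eta_t\le2/\mu$. Also $|r_t|\le2$, and the Cauchy-Schwarz inequality gives $\mu B_t\le\sqrt{S_t}\le2$.

**Lemma B (One outer step).** *Let $\mathrm{KL}(q\|p_0)<\infty$ and $D_t=\mathrm{KL}(q\|q_t)$. On every run,*

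$$\mu W_tD_{t+1}-\mu W_{t-1}D_t\le w_t\Big[r_t(h_q-h_{q_t})(x_t)+\mu\,\mathrm{KL}(q\|p_0)-\mu\,\mathrm{KL}(q_t\|p_0)+\eta_t(r_t^2+S_t)\Big].$$

*Proof.* Put $U=V_{t+1}-V_t=\eta_t(r_th(\cdot,x_t)-\mu V_t)$. Then $\frac12\|U\|_\infty^2\le\eta_t^2(r_t^2+S_t)$, so Hoeffding's lemma gives

$$D_{t+1}-D_t=\mathbb E_qU+\log\mathbb E_{q_t}e^{-U}\le(\mathbb E_q-\mathbb E_{q_t})U+\eta_t^2(r_t^2+S_t).$$

Substitute the identity

$$(\mathbb E_q-\mathbb E_{q_t})(-V_t)=\mathrm{KL}(q\|p_0)-D_t-\mathrm{KL}(q_t\|p_0)$$

and multiply by $\mu W_t$. ∎

## B Proof of Upper Bounds

### B.1 Outer Loop Complexity

*Proof of Theorem 1.* Let $\mathcal E$ be the event that $|h_{\Theta_t}(x_t)-h_{\tilde q_t}(x_t)|\le\xi/2$ for all $t\le T$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le\xi$. Put $\bar r_t=h_{q_t}(x_t)-y(x_t)$ and

$$\rho^2=\mu R\,\frac{1+2\eta}{1-2\eta}.$$

Since $\eta\le1/8$, we have $\rho^2\le2\mu R$ and $\rho\le\mu\bar K$.

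**The potentials stay small.** We show by induction that $S_t\le\rho^2$ on $\mathcal E$, starting from $S_1=0$. Suppose this holds up to index $t$. For $s\le t$ we then have $B_s\le\bar K$, so Pinsker's inequality gives $\|\tilde q_s-q_s\|_{L^1}\le\xi/2$. Thus $|r_s-\bar r_s|\le\xi$, and

$$r_s(h_{q^\circ}-h_{q_s})(x_s)=-r_s\bar r_s\le-r_s^2+2\xi.$$

Summing Lemma B with $q=q^\circ$ and $D_1\le R$ yields

$$\mu W_t\,\mathrm{KL}(q^\circ\|q_{t+1})+(1-\eta)P_t\le W_t(\mu R+2\xi+\eta\rho^2)\le(1-\eta)\rho^2W_t.$$

Hence $S_{t+1}\le\rho^2$ and $\mathrm{KL}(q^\circ\|q_{t+1})\le2R$. This proves the last assertion of the theorem.

**Convergence.** On $\mathcal E$, summation by parts and $P_t\le\rho^2W_t$ give

$$\sum_{t\le T}r_t^2=\frac{P_T}{w_T}+\sum_{t<T}\frac{P_t}{w_tw_{t+1}}\le\rho^2(T+t_0/2).$$

Let $\Sigma=\sum_{t\le T}w_t$. The sum $\sum_tw_t\eta_t(r_t^2+S_t)$ is therefore at most $8R(T+t_0)$ on $\mathcal E$, and it is always at most $\Sigma$.

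Now sum Lemma B with $q=q_\mu$, for which $D_1\le R$ by Lemma A. We have $\mathbb E|r_t-\bar r_t|\le3\xi$. Since $x_t$ is independent of $q_t$, convexity of the loss gives

$$\mathbb E\big[\bar r_t(h_{q_t}-h_{q_\mu})(x_t)\mid q_t\big]\ge\tfrac12\|h_{q_t}-y\|^2-\tfrac12\|h_{q_\mu}-y\|^2.$$

Using $\Sigma\ge T(t_0+1)$ and $\Sigma\ge T(T+t_0)/2$, we obtain

$$\sum_t\frac{w_t}\Sigma\,\mathbb E\mathcal L_\mu(q_t)-\mathcal L_\mu^*\le\frac{\mu W_0R+8R(T+t_0)}\Sigma+7\xi\le\frac{3R}{\eta T}+7\xi.$$

It remains to replace $q_t$ by $\tilde q_t$. If $B_t\le\bar K$, the loss increases by at most $\xi$, and the regularizer increases by

$$\mu\,\mathrm{KL}(\tilde q_t\|q_t)+\mu(\mathbb E_{q_t}-\mathbb E_{\tilde q_t})V_t\le2\xi.$$

The other case has probability at most $\xi$, and there $\mathcal L_\mu(\tilde q_t)=\mathcal L_\mu(p_0)\le2$. So the replacement costs at most $5\xi$ in expectation. Finally, $\bar q=\sum_t(w_t/\Sigma)\,\mathbb E\tilde q_t$ and $\mathcal L_\mu$ is convex. ∎

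### B.2 Inner Loop and Total Complexity

*Proof of Proposition 1.* Since $|V_t|\le\bar K$, we have $\mathrm{KL}(p_0\|q_t)\le2\bar K$.

For rejection sampling, propose $\theta\sim p_0$ and accept with probability $e^{-V_t(\theta)-\bar K}\ge e^{-2\bar K}$. After $m$ failures, return a fresh draw from $p_0$. The output law is a mixture of $q_t$ and $p_0$. By convexity, its KL divergence from $q_t$ is at most $2\bar K\exp(-me^{-2\bar K})$.

For the Langevin algorithm, take $L=\tau^{-1}+\bar K$. We use two standard facts (Bakry et al., 2014). An $\alpha$-strongly log-concave law has LSI constant $\alpha$. Perturbing its potential by a function of oscillation $b$ leaves an LSI constant of at least $\alpha e^{-b}$. Thus $q_t$ has LSI constant

$$\alpha=\tau^{-1}\max\{e^{-2\bar K},1-\tau\bar K\}=L/\Gamma.$$

Apply (2) with initialization $p_0$ and $\gamma=\alpha\delta_{\rm in}/(16pL^2)$. ∎

*Proof of Corollary 1.* For $\delta\in(0,1]$, put $K'=(1+\delta/3)K$ and $\epsilon'=\delta^2\epsilon/16$. Choose

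$$\mu=\max\{\lambda,R/K'^2\},\qquad\eta=\delta/9,\qquad\xi=\epsilon'/24,\qquad T=\lceil6R/(\eta\epsilon')\rceil,$$

and the least $M$ allowed by Theorem 1.

By (1), $K\le R/\sqrt{2\epsilon}$ and $\lambda\le R/K^2$. Hence $\epsilon/R\le\mu\le R$, which implies $\xi\le\eta\mu R$. Theorem 1 then gives $\mathcal L_\mu(\bar q)-\mathcal L_\mu^*\le\epsilon'$.

If $\mu=\lambda$, the output is already $\epsilon$-accurate. Otherwise,

$$(1-\lambda/\mu)\sqrt{\mu R}=\frac R{K'}-\lambda K'\le\frac{\sqrt{2\epsilon}}{1+\delta/3}\le(1-\delta/4)\sqrt{2\epsilon},$$

and Lemma A gives $\epsilon$-accuracy.

The quantities $T$, $M$ and $1/\delta_{\rm in}$ are polynomial in $1+R$, $1/\epsilon$ and $1/\delta$. Also $\bar K\le(1+\delta)K$. In case 1 we have $\tau\bar K\le1-\delta^2$, so $\Gamma\le2/\delta^2$. In case 2 take $\delta=1/K$, so that $\bar K\le K+1$. Proposition 1 completes the proof. ∎

## C Proof of Lower Bounds

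### C.1 Arbitrary Algorithms

The teacher will place a small mass in a hidden well. The well is as distant as possible while still being useful to the student, and its wall is as steep as (A1) allows.

*Proof of Theorem 2.* We may assume $\tau=\kappa/K$. Indeed, stretching the parameter space increases $\tau$, preserves the objective and decreases the Hessian of $h$.

**The profile.** Define

$$\psi_0(t)=\begin{cases}0&t\le0,\\ t^2/2&0\le t\le\sqrt2,\\ 2-(2\sqrt2-t)^2/2&\sqrt2\le t\le2\sqrt2,\\ 2&t\ge2\sqrt2.\end{cases}$$

Put $s_*=2(\sqrt{\kappa+1}-\sqrt2)$ and $t_*=2\sqrt2-2/\sqrt{\kappa+1}$. Direct calculation gives

$$\frac{s_*^2}{2\kappa}=\Phi(\kappa),\qquad\frac{(s_*+t_*)^2}{2\kappa}=\frac{2\kappa}{\kappa+1}=\psi_0(t_*).$$

Choose $s\in(0,s_*)$ and $b>0$ such that

$$\frac{s^2}{2\kappa(1+b)}>\Phi(\kappa)-\delta.\tag{3}$$

Let $z=s+t_*$ and $J=z^2/(2\kappa)$, so that $J<\psi_0(t_*)$. Fix $\Delta\in(J,\psi_0(t_*))$.

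Shift $\psi_0$ slightly to the right, mollify it, and multiply it by a constant slightly below one. This gives a smooth $\psi:\mathbb R\to[0,2]$ that vanishes on $(-\infty,0]$ and satisfies

$$|\psi'|\le2,\qquad\sup|\psi''|<1,\qquad\psi(t_*)>\Delta.$$

Also fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ below $1+b/2$ and $0$ above $1+b$.

**The instances.** There is a single input, which we omit from the notation. For a unit vector $u$, let

$$h^u(\theta)=-1+\chi\!\left(\frac{\|\theta\|_2^2}{p\tau}\right)\psi(u^\top\theta-s).$$

The cutoff factor has gradient $O((p\tau)^{-1/2})$ and Hessian $O((p\tau)^{-1})$. Since $p\tau\ge C\kappa$, (A1) holds for large $C$. Moreover, $h^u=-1$ outside the closed set

$$A_u=\{\theta:\ u^\top\theta\ge s,\ \|\theta\|_2^2\le(1+b)p\tau\}.$$

Let $N_u=\mathcal N(zu,\tau I_p)$, so that $\mathrm{KL}(N_u\|p_0)=JK$. Under $N_u$, we have $u^\top\theta\to z$ and $\|\theta\|_2^2/(p\tau)\to1$ in probability as $C\to\infty$, uniformly over $K\ge C$. Hence $\mathbb E_{N_u}[1+h^u]\ge\Delta$ for large $C$.

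Take the teacher

$$q^\circ=(1-\beta)p_0+\beta N_u,\qquad\beta=R/(JK),$$

where $\beta\le1/2$ for large $C$. Convexity gives $\mathrm{KL}(q^\circ\|p_0)\le R$. By rotation invariance, the label $y=\mathbb E_{q^\circ}h^u$ does not depend on $u$.

Write $Y=1+y$ and $a=R/K$. Then $Y\ge\beta\Delta=(\Delta/J)a$. Also $0\le\mathbb E_{p_0}[1+h^u]\le2Y$, so $|\mathbb E_{p_0}h^u-y|\le Y$.

**An accurate student must use the well.** By (1), we have $\lambda R\le a^2$ and $\epsilon=\frac12(a-\lambda R/a)^2$. Evaluate the objective at $\omega p_0+(1-\omega)q^\circ$ with $\omega=\lambda R/Y^2\le1$. This gives

$$\mathcal L_\lambda^*\le\tfrac12\omega^2Y^2+(1-\omega)\lambda R=\lambda R-\frac{(\lambda R)^2}{2Y^2}.$$

With $v=a^2/Y^2$, it follows that

$$\mathcal L_\lambda^*+\epsilon\le\frac{a^2}2+\frac{(\lambda R)^2}2\left(\frac1{a^2}-\frac1{Y^2}\right)\le\frac{Y^2}2\,v(2-v).$$

Since $v\le(J/\Delta)^2<1$, the right side is at most $\frac12(1-c)^2Y^2$ for some $c\in(0,1)$ depending only on $\kappa$ and $\delta$. An $\epsilon$-accurate output must therefore satisfy $\mathbb E[1+h^u(\hat\theta)]\ge cY$. Consequently,

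$$\mathbb P(\hat\theta\in A_u)\ge\frac{cR}{2K}.\tag{4}$$

**The well is hard to find.** Draw $u$ uniformly from the sphere. For a unit vector $e$ and $t\ge0$, the cap bound states that $\mathbb P(u^\top e\ge t)\le e^{-pt^2/2}$ (Ball, 1997). So every fixed $\theta$ satisfies

$$\mathbb P_u(\theta\in A_u)\le\exp\left(-\frac{Ks^2}{2\kappa(1+b)}\right).$$

Run the algorithm with label $y$ against the constant neuron $-1$, stopping it if it attempts more than $Q$ queries. Its queries and its output, if any, are at most $Q+1$ points independent of $u$. If none of them lies in $A_u$, then the run against $h^u$ with the same randomness is identical, and $\hat\theta\notin A_u$. A union bound and (4) give

$$Q+1\ge\frac{cR}{2K}\exp\left(\frac{Ks^2}{2\kappa(1+b)}\right).$$

By (3), this implies the theorem for large $C$. ∎

### C.2 Two-layer Networks

We encode a coloring in the teacher. A random symmetry makes the labels independent of the coloring, as in the zero-knowledge proof of Goldreich et al. (1991). A product over several copies of the graph prevents the student from fitting these labels by a cheap perturbation of the prior.

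*Proof of Theorem 3.* Take a graph as in (H), with $n$ large and edge set $\mathsf E$ oriented arbitrarily. Fix an integer $k\ge\max\{8,4\tau\}$, independent of $n$, such that

$$9D^2(2R+1)(1-\nu^2/2)^{k-2}\le\frac{R\tau}{24k^3}.\tag{5}$$

Put $\beta=R\tau/(3k^3n)$.

**The data.** Write $\theta=(\theta^1,\dots,\theta^k)\in(\mathbb R^n)^k$. For $e=(u,v)$, set $t_e^j=(\theta_u^j-\theta_v^j)/k$. For each $(e_1,\dots,e_k)\in\mathsf E^k$ and $l\in\{-2,\dots,2\}^k$, include the input $x$ defined by

$$\theta^\top x=\sum_jl_jt_{e_j}^j.$$

Then $\|x\|_2^2\le8/k\le1$. Give this input the label

$$y(x)=e^{-\tau\|x\|_2^2/2}\Big(1-\beta+\beta\prod_j\cos(2\pi l_j/3)\Big).$$

The dataset has polynomial size and is built without knowing a coloring. Choose $\lambda$ so that $\sqrt{\lambda R}=\beta/(8\cdot5^k)$. Thus $\lambda^{-1/2}=\Theta(n)$.

**The teacher.** Suppose $\mathbf c\in\{-1,0,1\}^n$ is a proper coloring. Let $N$ be the law obtained from $p_0$ by shifting each block by $\pm(2\pi k/3)\mathbf c$, with independent uniform signs. Convexity gives $\mathrm{KL}(N\|p_0)\le3k^3n/\tau$. Hence $q^\circ=(1-\beta)p_0+\beta N$ has KL divergence at most $R$ from $p_0$.

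Under $N$, the variables $t_{e_1}^1,\dots,t_{e_k}^k$ are independent. Modulo $2\pi$, each has the law of $\pm2\pi/3+\zeta$ with $\zeta\sim\mathcal N(0,2\tau/k^2)$. Therefore $h_{q^\circ}=y$, and (A2) holds.

**The test function.** Let

$$\phi(t)=1-\tfrac49\left(\cos t+\tfrac12\right)^2\in[0,1].$$

Since $\phi(t)\le\frac23t^2$, the mean $m=\mathbb E\phi(\zeta)$ is at most $1/4$. Define

$$\bar\phi=\frac{\phi-m}{1-m}\in[-\tfrac13,1],\qquad H_j(\theta)=\frac1{|\mathsf E|}\sum_e\bar\phi(t_e^j),\qquad H=\prod_{j=1}^kH_j.$$

The function $\bar\phi$ is an even trigonometric polynomial of degree two, and its Fourier coefficients are at most one in absolute value. Expanding the product gives $H(\theta)=\langle g,h(\theta,\cdot)\rangle$ with $|g|\le5^k$. Let

$$A=\{\theta:\ \max_jH_j(\theta)>1-\nu^2/2\}.$$

**If the graph is far from colorable, then $H_j\le1-\nu^2$ everywhere.** Cut the circle into three equal arcs at a uniform rotation. Color each vertex $v$ by the arc containing $\theta_v^j/k$ modulo $2\pi$. Two points at circular distance $t$ receive the same color with probability

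$$\left(1-\frac{3t}{2\pi}\right)_+\le\tfrac23\left|\cos t+\tfrac12\right|=\sqrt{1-\phi(t)}.$$

To check the inequality, note that on $[0,2\pi/3]$ the right side minus the left side first increases, then decreases, and vanishes at both ends. Averaging over edges and applying the Cauchy-Schwarz inequality gives

$$\nu^2\le\frac1{|\mathsf E|}\sum_e\big(1-\phi(t_e^j)\big)\le1-H_j.$$

**If the graph is colorable, an accurate output often lies in $A$.** We have $1-\bar\phi(\pm2\pi/3+t)\le t^2$. Since $\mathbb E_{p_0}H=0$, this gives

$$\langle g,y\rangle=\beta\,\mathbb E_NH\ge\beta(1-2\tau/k^2)^k\ge\beta/2.$$

A $\lambda R$-accurate law $\bar q$ has $\mathcal L_\lambda(\bar q)\le2\lambda R$. Thus $\mathrm{KL}(\bar q\|p_0)\le2R$ and $\|h_{\bar q}-y\|\le2\sqrt{\lambda R}$. Our choice of $\lambda$ now gives $\mathbb E_{\bar q}H\ge\beta/4$.

Under $p_0$, each $H_j$ is a centered function of $n$ independent coordinates, and changing one coordinate changes it by at most $3D/n$. By the bounded differences inequality, $H_j$ is sub-Gaussian with variance proxy $9D^2/(4n)$. Hence $\mathbb E_{p_0}\exp(nH_j^2/(9D^2))\le\sqrt2$, and the variational formula for KL divergence yields

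$$\mathbb E_{\bar q}H_j^2\le9D^2(2R+1)/n.$$

Outside $A$ we have $|H|\le(1-\nu^2/2)^{k-2}(H_1^2+H_2^2)/2$, and $|H|\le1$ everywhere. By (5),

$$\beta/4\le\mathbb E_{\bar q}H\le\bar q(A)+\beta/8.$$

Therefore $\bar q(A)=\Omega(1/n)$.

**The reduction.** Run the supposed algorithm $O(n)$ times, enforcing its time limit, and accept if some output has $\max_jH_j>1-\frac34\nu^2$. The margin on both sides allows this test to be done in finite precision. This solves the problem in (H) in time $2^{o(n)}$, a contradiction. ∎

### C.3 The Original PDA and Noisy Gradient Descent

*Proof of Theorem 4.* Fix a smooth $\sigma_0$ with $|\sigma_0|,|\sigma_0''|\le1$ such that:

- $\sigma_0=0$ on $(-\infty,-1]$, and $\sigma_0(t)=1$ for all large $t$;
- $\sigma_0'\le0$ on $(-\infty,2]$, and $\sigma_0'<0$ on $[0,2]$.

Take $x=1$, $\sigma(\theta)=\sigma_0(\theta-L)$ and

$$q^\circ=(1-\beta)p_0+\beta\,\mathcal N(2L,1),\qquad\beta=R/(2L^2).$$

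For large $L$, Assumption 1 holds. As $L\to\infty$, we have $y=(1+o(1))\beta$, while $\pi_0=p_0(\theta>L)$ decays faster than any power of $L$. Fix $L>0$ such that $y>0$ and $\pi_0\le y^2/30$. Put $d_0=\frac y6\min_{[0,2]}|\sigma_0'|\in(0,1]$.

Each method updates a particle by

$$\theta\leftarrow\theta+\gamma\big(a\,\sigma'(\theta)-\lambda b\,\theta\big)+\sqrt{2\gamma\lambda}\,\zeta,$$

where $\gamma\le1$ is the Langevin step size divided by $\lambda$, and $b\in[0,1]$. For noisy gradient descent, $a=y-h_\Theta$. For PDA at outer step $t$,

$$a=\frac t{t+2}\Big(y-\frac2{t(t+1)}\sum_{s\le t}s\,h^{(s)}\Big),$$

where $h^{(s)}$ is the output of the $s$-th outer network.

**Crossing the barrier requires unusual noise.** Call a particle index *exceptional* if some interval $I$ of its steps satisfies

$$\sum_{i\in I}\sqrt{2\gamma_i\lambda}\,\zeta_i>1+d_0\sum_{i\in I}\gamma_i.\tag{6}$$

For a fixed $I$ with $v=\sum_{i\in I}\gamma_i$, this has probability at most $\exp(-(1+d_0v)^2/(4\lambda v))\le e^{-d_0/\lambda}$. Let $F$ be the fraction of exceptional indices in a run of $Q\le e^{d_0/(3\lambda)}$ steps. For small $\lambda$,

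$$\mathbb EF\le Q^2e^{-d_0/\lambda}\le y^2/30.$$

While $a\ge y/6$, a particle started at or below $L$ can exceed $L+2$ only if it is exceptional. To see this, consider the steps from its last visit to $(-\infty,L]$ until it first exceeds $L+2$. The deterministic part of the first step ends at or below $L$. Every later step has drift at most $-d_0\gamma_i$. Summing these steps and using $d_0\gamma_i\le1$ gives (6).

**The residual stays large.** Let $Z_s$ be the fraction of particles in the $s$-th network whose latest draw from $p_0$ exceeded $L$. This sequence is i.i.d. under resampling and constant otherwise. In both cases it is stationary with mean $\pi_0$. Define

$$\mathcal G=\Big\{F\le y/4,\ \ \sup_t\frac1t\sum_{s\le t}Z_s\le y/8\Big\}.$$

Markov's inequality and the maximal ergodic inequality give $\mathbb P(\mathcal G^c)\le(4\mathbb EF+8\pi_0)/y\le2y/5$.

On $\mathcal G$, induction over the steps shows that $a\ge y/6$ throughout. Indeed, as long as this holds, the $s$-th network has output at most $F+Z_s$, because $\sigma\le0$ on $(-\infty,L+2]$. The current output in noisy gradient descent, and the weighted average in PDA, are then at most $y/2$. So the next value of $a$ is again at least $y/6$.

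The returned iterate is selected independently of the run. Hence

$$\mathbb E\sigma(\hat\theta)\le\mathbb P(\mathcal G^c)+\mathbb EF+\pi_0\le y/2.$$

Thus $\mathcal L_\lambda(\bar q)\ge y^2/8$, whereas $\mathcal L_\lambda^*\le\lambda R$. Taking $c$ small completes the proof. ∎
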